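# SPARSE GATES FOR ROBUST MODULAR LEARNING: A CAPACITY BOUND AND THE SHARP PRICE OF TOP-$s$ ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust gate combines $p$ frozen generative experts, with errors $\epsilon_k$, into one model that must be accurate on every mixture of their source domains. For the unnormalized family $\mathcal G_{\infty,1}$, Anonymous (2026) bounds the worst-case risk by $\log\sum_k e^{\epsilon_k}$. This is at least $\log p$, and the gate may use every expert on every input. We prove a stronger guarantee with no explicit dependence on $p$, which holds even with only $s$ active experts per input. The bound is $C_\epsilon+\Psi_s(C)$. Here $C$ is the Shannon capacity of the sources, $C_\epsilon\le\min\{\log\sum_k e^{\epsilon_k},\,C+\max_k\epsilon_k\}$, and $\Psi_s(C)\le\log(1+C/\log(s+1))+5$. The term $\Psi_s$ disappears for dense gates. We then determine the worst-case price of sparsity: within a universal constant for all $s$ and $C$, within $o(1)$ uniformly in $C$ as $s\to\infty$, and as $\log C+o(1)$ for hard gates. For hard gates under the log-loss, our bound is exact at every capacity. Although sparse gates form a non-convex set, local search reaches the guarantee in polynomially many moves.

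## 1 INTRODUCTION

Modular learning builds a generative model from frozen domain experts $\widehat\pi_1,\dots,\widehat\pi_p$ and a gate $g$, through the mixture $\pi_g(x)=\sum_k g(x,k)\widehat\pi_k(x)$. Following work on multiple-source adaptation (Mansour et al., 2008), Cortes et al. (2026) asked for a single normalized gate that performs well on every mixture of the sources. Anonymous (2026) replaced normalization by the ceiling $\sum_k\max_x g(x,k)\le1$, which defines the family $\mathcal G_{\infty,1}$. The main theorem of that paper (its Theorem 5) gives a gate $g^*\in\mathcal G_{\infty,1}$ such that, for every mixture $P_\lambda$,

$$\widetilde{\mathsf D}(P_\lambda\|\pi_{g^*})\le \mathrm{LSE}(\epsilon)-\mathsf{JS}(\lambda),\qquad \mathrm{LSE}(\epsilon)=\log\sum_{k=1}^p e^{\epsilon_k}.\tag{1}$$

Here $\widetilde{\mathsf D}$ is the unnormalized relative entropy and $\mathsf{JS}$ is the Jensen–Shannon divergence of the sources.

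Two difficulties arise for large ensembles. First, (1) charges $\log p$ even if the sources are nearly identical. Second, large systems activate only a few experts per input (Shazeer et al., 2017). The usual way to profit from similar sources is to average many experts, which a sparse gate cannot do. Sparse gates also form a non-convex set, so a minimax argument produces only a distribution over gates.

We show that one deterministic sparse gate can avoid the $\log p$ cost, and we determine what sparsity costs instead. Table 1 summarizes the guarantees.

**Table 1: Worst-case guarantees for robust gating.**

| | Cortes et al. (2026) | Anonymous (2026) | This paper, dense | This paper, sparse |
|---|---|---|---|---|
| Family | $\mathcal G_1$ | $\mathcal G_{\infty,1}$ | $\mathcal G_{\infty,1}$ | $\mathcal G^{(s)}\subseteq\mathcal G_{\infty,1}$ |
| Active experts per input | up to $p$ | up to $p$ | up to $p$ | at most $s$ |
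| Risk bound | $\mathrm{LSE}-\text{overlap gain}$ | $\mathrm{LSE}$ | $C_\epsilon$ | $\min\{\mathrm{LSE},C_\epsilon+\Psi_s(C)\}$ |
| Bounded in $p$ when $C$ and the errors are bounded | no | no | yes | yes |

The contributions are as follows.

**(i) A capacity bound for sparse gates.** Theorem 4 implies (1) for every $s\ge1$ and replaces the number of sources by their capacity. For dense gates it is strictly stronger than (1) unless the sources have pairwise disjoint supports.

**(ii) Transfer to arbitrary targets.** The maximum-likelihood sparse gate for one distribution competes, on every other target, with every sparse gate tuned to that target (Proposition 2).

**(iii) The sharp price of sparsity.** Theorems 7 and 8 give matching upper and lower bounds, including the exact limiting curve for large $s$.

**(iv) Local search.** The guarantee is reached in a number of moves that does not depend on the size of the input space or on any bound on the log-likelihoods (Theorem 5).

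**Novelty relative to earlier work.** The setting is that of the two papers above. The dense case of Theorem 4 follows from classical facts about capacity and maximum-likelihood mixtures, and we do not regard it as the main contribution. The new results are the fractional-moment inequality for sparse gates, the robust guarantees it yields, and the matching lower bounds. The closest results elsewhere concern channel simulation (Li & El Gamal, 2018; Li, 2026), which yields hard gates for one *known* mixture. Appendix A gives details.

## 2 PRELIMINARIES

Logarithms are natural, and $\Delta_p$ is the probability simplex. The sources $P_1,\dots,P_p$ and the experts $\widehat\pi_1,\dots,\widehat\pi_p$ are probability distributions on the finite set $\mathcal X_0=\bigcup_k\operatorname{supp}P_k$. Experts need not be distinct. For a distribution $P$ and a non-negative function $\mu$, put

$$\mathsf D(P\|\mu)=\sum_xP(x)\log\frac{P(x)}{\mu(x)},\qquad \widetilde{\mathsf D}(P\|\mu)=\mathsf D(P\|\mu)+\sum_x\mu(x)-1\ge0.$$

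Thus $\mathsf D$ is the log-loss minus the entropy of $P$. The errors $\epsilon_k=\mathsf D(P_k\|\widehat\pi_k)$ are finite, so at every point some expert is positive. We write $Z_g=\sum_x\pi_g(x)$ and $\Delta(z)=z-1-\log z$.

Let $P_\lambda=\sum_k\lambda_kP_k$ and $\mathsf{JS}(\lambda)=\sum_k\lambda_k\mathsf D(P_k\|P_\lambda)$. Expanding the logarithm gives

$$\widetilde{\mathsf D}(P_\lambda\|\mu)=\sum_k\lambda_k\widetilde{\mathsf D}(P_k\|\mu)-\mathsf{JS}(\lambda),\tag{2}$$

and the same identity holds for $\mathsf D$. In particular, the worst mixture is always a single source.

**Capacity.** Define

$$C=\max_{\lambda\in\Delta_p}\mathsf{JS}(\lambda),\qquad C_\epsilon=\max_{\lambda\in\Delta_p}\big[\lambda\cdot\epsilon+\mathsf{JS}(\lambda)\big].$$

The number $C$ is the Shannon capacity of the channel $k\mapsto P_k$. By (2), $C\le\max_k\mathsf D(P_k\|Q)$ for every distribution $Q$. Since $\mathsf{JS}(\lambda)$ is at most the entropy $H(\lambda)$,

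$$C_\epsilon\le\min\{\mathrm{LSE}(\epsilon),\;C+\max_k\epsilon_k\}.\tag{3}$$

The function $\lambda\cdot\epsilon+H(\lambda)$ attains its maximum $\mathrm{LSE}(\epsilon)$ only at $\lambda_k\propto e^{\epsilon_k}$, which has full support. Hence $C_\epsilon=\mathrm{LSE}(\epsilon)$ exactly when the sources have pairwise disjoint supports.

## 3 SPARSE BOUNDED GATING ($\mathcal G^{(s)}$)

**Definition 1 (Sparse Bounded Family).** For an integer $s\ge1$, let $\mathcal G^{(s)}$ be the set of gates $g\ge0$ with $\sum_k\max_xg(x,k)\le1$ and at most $s$ non-zero entries in each row $g(x,\cdot)$. Gates in $\mathcal G^{(1)}$ are called *hard*.

This set is compact, and it equals $\mathcal G_{\infty,1}$ for $s\ge p$. Its gates have $Z_g\le1$. Therefore the game values

$$V^{(s)}=\min_{g\in\mathcal G^{(s)}}\max_k\widetilde{\mathsf D}(P_k\|\pi_g),\qquad W^{(s)}=\min_{g\in\mathcal G^{(s)}}\max_k\mathsf D(P_k\|\pi_g)$$

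satisfy $W^{(s)}-1\le V^{(s)}\le W^{(s)}$. Both minima are attained, by lower semicontinuity.

For $w\in\Delta_p$, the *top-$s$ gate* $g_w$ sets $g_w(x,k)=w_k$ on $\min\{s,p\}$ indices with the largest values of $w_k\widehat\pi_k(x)$, and is zero elsewhere. Its mixture is

$$M_w(x)=\max_{|S|\le s}\sum_{k\in S}w_k\widehat\pi_k(x).$$

For real $s\ge1$, $\theta\in(0,1)$ and $c\ge0$, define

$$I_s(\theta)=\int_0^\infty\frac{(u+1/s)^{-\theta}}{1+u}\,du,\qquad I_\infty(\theta)=\int_0^\infty\frac{u^{-\theta}}{1+u}\,du=\frac{\pi}{\sin\pi\theta},$$

$$A_s(\theta)=\frac{I_\infty(\theta)}{I_s(\theta)},\qquad \Psi_s(c)=\inf_{0<\theta<1}\frac{(1-\theta)c+\log A_s(\theta)}{\theta}.$$

For example, $A_1(\theta)=\pi\theta/\sin\pi\theta$. Proofs for this section are in Appendix B.

### 3.1 Fixed Mixture and Robust Solutions

**A. Fixed Mixture Solutions.** A gate fitted to one distribution already has a guarantee on all others.

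**Proposition 2 (Transfer of the Maximum-Likelihood Sparse Gate).** *Let $Q$ be a distribution on $\mathcal X_0$, and let $w$ maximize $\mathbb E_Q\log M_w$ over $\Delta_p$. For every integer $1\le r\le s$, every $h\in\mathcal G^{(r)}$ and every $\theta\in(0,1)$,*

$$\mathbb E_Q\big[(\pi_h/M_w)^\theta\big]\le A_{s/r}(\theta).\tag{4}$$

*Consequently, for every distribution $P$,*

$$\mathsf D(P\|M_w)\le\mathsf D(P\|\pi_h)+\frac{\mathsf D(P\|Q)+\log A_{s/r}(\theta)}{\theta}.\tag{5}$$

Each expert $\widehat\pi_k$ is an admissible $\pi_h$, with $r=1$.

**B. Robust Solutions.** It remains to choose $Q$ close to all the sources.

**Lemma 3 (A Central Mixture).** *Fix $\theta\in(0,1)$. Let $\lambda$ maximize $\theta\,\lambda\cdot\epsilon+\mathsf{JS}(\lambda)$, and let $Q=P_\lambda$. Then, for every $k$,*

$$\epsilon_k+\frac{\mathsf D(P_k\|Q)}\theta\le C_\epsilon+\frac{1-\theta}\theta\,C.$$

Together these give the main theorem.

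**Theorem 4 (Robust Existence and Guarantees for $\mathcal G^{(s)}$).** *For every $s\ge1$,*

$$V^{(s)}\le W^{(s)}\le\min\{\mathrm{LSE}(\epsilon),\,C_\epsilon+\Psi_s(C)\}.$$

*Hence a gate $g^*\in\mathcal G^{(s)}$ attaining $V^{(s)}$ satisfies, for all $\lambda\in\Delta_p$,*

$$\widetilde{\mathsf D}(P_\lambda\|\pi_{g^*})\le\min\big\{\mathrm{LSE}(\epsilon),\;C_\epsilon+\Psi_s(C)\big\}-\mathsf{JS}(\lambda).\tag{6}$$

*For $s\ge p$, the term $\Psi_s(C)$ can be dropped. Moreover, $\Psi_s(0)=0$, $\lim_{s\to\infty}\Psi_s(c)=0$ for each $c$, and*

$$\Psi_s(c)\le\log\Big(1+\frac{c}{\log(s+1)}\Big)+5.\tag{7}$$

**C. Geometric Interpretation.** For disjoint sources, (6) coincides with (1). For identical sources with common error $\epsilon$, it gives $\epsilon$, whereas (1) gives $\epsilon+\log p$.

For an intermediate case, let $P_k=(1-a)P_0+aP'_k$, where $P_0,P'_1,\dots,P'_p$ have disjoint supports. Then $C=a\log p$, so only the domain-specific fraction of the data is charged. Some such charge is necessary: (2) gives $V^{(s)}\ge C$ on every instance.

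**D. Comparison with Normalized Gates.** The bound of Cortes et al. (2026, Theorem 3.3) subtracts an overlap gain from $\mathrm{LSE}(\epsilon)$. It can still diverge while $C$ stays bounded. Take perfect experts, $p-1$ identical sources, and one source disjoint from them. A least favorable mixture gives the last source weight $1/2$, so the overlap gain is $\frac12\log(p-1)$. Their worst-case bound therefore exceeds $\frac12\log p$, while $C_\epsilon=\log2$.

### 3.2 Algorithm and Convergence

To compete with individual experts, the proof of Proposition 2 needs optimality only along the $p$ segments from $w$ to the vertices $e_k$. Global optimization is therefore unnecessary.

> **Algorithm 1: Local Search for a Sparse Gate**
>
> **Input:** a distribution $Q$, sparsity $s$, accuracy $\delta\in(0,1/2]$.
>
> 1. Set $w=(1/p,\dots,1/p)$.
> 2. While some move $w\leftarrow(w+te_k)/(1+t)$, with $t>0$, increases $\mathbb E_Q\log M_w$ by more than $\delta^2/(ps)$, make such a move.
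> 3. Output $g_{\bar w}$, where $\bar w_k=(1-\delta)w_k+\delta/p$.

**Theorem 5 (Convergence Guarantee).** *Algorithm 1 makes at most $ps\log p/\delta^2$ moves. For every $P$, $k$ and $\theta\in(0,1)$, its output satisfies*

$$\mathsf D(P\|M_{\bar w})\le\mathsf D(P\|\widehat\pi_k)+\frac{\mathsf D(P\|Q)+\log A_s(\theta)}{\theta}+3\delta.$$

Each move requires at most $p$ one-dimensional searches. To approach the bound $C_\epsilon+\Psi_s(C)$, choose $\theta$ nearly optimal in the definition of $\Psi_s(C)$ and take $Q$ from Lemma 3. Finding this $Q$ is a concave capacity problem with input costs (Blahut, 1972).

### 3.3 Inference: Exact Rejection Sampling

Because $\mathcal G^{(s)}\subseteq\mathcal G_{\infty,1}$, the normalization and sampling arguments of Anonymous (2026) apply. The identity

$$\mathsf D(P\|\pi_g/Z_g)=\widetilde{\mathsf D}(P\|\pi_g)-\Delta(Z_g)$$

subtracts their Normalization Bonus from (6). It also gives $\Delta(Z_{g^*})\le V^{(s)}$. Their exact sampler accepts with probability at least $Z_{g^*}$, and we now have

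$$Z_{g^*}\ge\exp\big(-1-C_\epsilon-\Psi_s(C)\big).$$

This lower bound has no explicit dependence on $p$.

## 4 THE PRICE OF SPARSITY

Dense gates always achieve $C_\epsilon$. We now ask how far above this value a sparse gate can be forced.

**Definition 6 (Price of Sparsity).** For $c>0$, let

$$\Pi_s(c)=\sup\big(V^{(s)}-C_\epsilon\big),\qquad \Pi_s^{\log}(c)=\sup\big(W^{(s)}-C_\epsilon\big).$$

The suprema range over all finite instances, with any number of sources, that have $C\le c$.

Identical sources with perfect experts show that $\Pi_s\ge0$, and Theorem 4 gives $\Pi_s\le\Pi_s^{\log}\le\Psi_s$. The next two theorems are proved in Appendix C.

**Theorem 7 (Exact Price of Hard Gating).** *For every $c>0$,*

$$\Pi_1^{\log}(c)=\Psi_1(c)=\inf_{0<\theta<1}\frac1\theta\Big[(1-\theta)c+\log\frac{\pi\theta}{\sin\pi\theta}\Big].$$

*For the unnormalized relative entropy, $\log c\le\Pi_1(c)\le\log c+O(c^{-1/2})$ as $c\to\infty$.*

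**Theorem 8 (Price of Top-$s$ Gating).** *Let $L=\log(s+1)$, and for $m>0$ let*

$$\phi(m)=\min_{0<q<1}\Big[m\log\frac1q-\log(1-q)-q\Big].$$

*(a) For all $s\ge1$ and $c>0$,*
$$\big|\Pi_s(c)-\log(1+c/L)\big|\le6.$$

*(b) As $s\to\infty$,*
$$\sup_{c>0}\big|\Pi_s(c)-\phi(c/L)\big|=O\big((\log L)^2/L\big).$$

**Diminishing returns.** A single active expert costs only about $\log c$ nats, but removing this cost takes exponentially many. The function $\phi$ is a continuous increasing bijection of $(0,\infty)$. Thus, for fixed $\gamma>0$ and $c\to\infty$, Theorem 8 shows that the least $s$ with $\Pi_s(c)\le\gamma$ satisfies

$$\log s=(1+o(1))\,\frac{c}{\phi^{-1}(\gamma)}.$$

## 5 CONCLUSION

The cost of robust gating is controlled by the capacity of the sources, even when each input is routed to one expert. Allowing only $s$ experts per input adds $\log(1+C/\log(s+1))$ nats in the worst case, up to a universal constant. Appendix D lists the limitations of these results.

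---

## A Extended Discussion of Related Work

**Capacity and universal coding.** Lemma 3 is the standard redundancy–capacity argument with costs (Kemperman, 1974; Davisson & Leon-Garcia, 1980). Feder & Polyanskiy (2021) and Vituri & Feder (2026) study misspecified regret when the predictor is unrestricted. Shtarkov (1987) bounds regret through the overlap of the experts, whereas $C$ measures the overlap of the sources.

For dense mixtures, (4) holds with $\theta=1$ and constant $1$. This is the classical optimality condition for maximum-likelihood mixtures and log-optimal portfolios (Bell & Cover, 1980; Csiszár & Tusnády, 1984). A hard gate $g_w$ is a two-part code in the sense of Barron & Cover (1991). Theorem 7 can therefore be read as a sharp redundancy–capacity theorem for two-part codes with misspecified models.

**Channel simulation and quantization.** Li & El Gamal (2018) simulate a channel of mutual information $I$ at cost $I+\log(I+1)+O(1)$ using shared randomness. Li (2026) obtains the optimal expansion $I+\log I+1-\gamma_{\mathrm E}+o(1)$ nats, where $\gamma_{\mathrm E}$ is Euler's constant. Applied to the posterior of the source index, these results give a hard gate for one known mixture. Our gate is deterministic and serves all mixtures at once. Theorem 7 and its proof show that the corresponding log-loss cost is $c+\log c+1+o(1)$, so the two problems have different constants.

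Gray & Linder (2003) identify relative entropy as the high-rate cost of source mismatch in entropy-constrained quantization. Inequality (5) is a non-asymptotic statement in the same spirit.

**Exchange arguments.** Deriving stability from local optimality of a logarithmic objective is familiar from fair allocation (Fain et al., 2018). That idea, and the stable committees of Jiang et al. (2020), motivated the proof of (4). The lower bound in Appendix C.2 uses the classical max-stability of the Gumbel law.

**Sparse mixtures of experts.** He et al. (2026) and Ghosh et al. (2026) prove statistical risk bounds for top-$k$ routing in supervised learning. They address learning the router and the experts, while our question is what a sparse gate over frozen generative experts can achieve under adversarial mixtures.

## B Sparse Bounded Gating: Proofs

### B.1 Fixed Mixture Solutions

**Lemma 9 (Exchange Inequality).** *Let $h\in\mathcal G^{(r)}$ with $r\le s$. Choose $v\in\Delta_p$ with $v_j\ge\max_xh(x,j)$ for all $j$. For $w\in\Delta_p$ and $t>0$, the vector $w'=(w+tv)/(1+t)$ satisfies*

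$$(1+t)M_{w'}\ge M_w+\big(t\pi_h-\tfrac rsM_w\big)_+.$$

*Proof.* Fix $x$. Since $(1+t)w'\ge w$, we have $(1+t)M_{w'}(x)\ge M_w(x)$.

Let $S$ index the $\min\{s-r,p\}$ largest terms $w_j\widehat\pi_j(x)$. Their sum is at least $(1-r/s)M_w(x)$. Let $S'$ be the support of $h(x,\cdot)$. Then $|S\cup S'|\le s$, so

$$(1+t)M_{w'}(x)\ge\sum_{j\in S\cup S'}(w_j+tv_j)\widehat\pi_j(x)\ge\big(1-\tfrac rs\big)M_w(x)+t\pi_h(x).$$

The claimed bound is the larger of these two lower bounds. ∎

We will repeatedly use the following consequence of Tonelli's theorem. For a measurable $\chi\ge0$ and numbers $R,\alpha\ge0$,

$$\int_0^\infty\Big(\int_0^{(tR-\alpha)_+}\chi(u)\,du\Big)\,\theta t^{-1-\theta}\,dt=R^\theta\int_0^\infty(u+\alpha)^{-\theta}\chi(u)\,du.\tag{8}$$

Jensen's inequality also gives the usual change of measure,

$$\theta\,\mathbb E_P\log R\le\mathsf D(P\|Q)+\log\mathbb E_QR^\theta.\tag{9}$$

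**Proof of Proposition 2.** The objective is upper semicontinuous and finite at the uniform vector. Hence a maximizer $w$ exists, and $M_w>0$ on $\operatorname{supp}Q$. Put $R=\pi_h/M_w$ there. Optimality of $w$ and Lemma 9 give

$$\mathbb E_Q\log\big(1+(tR-r/s)_+\big)\le\log(1+t)\qquad\text{for all }t>0.$$

Integrate against $\theta t^{-1-\theta}dt$, and apply (8) to each side with $\chi(u)=1/(1+u)$. The result is

$$I_{s/r}(\theta)\,\mathbb E_QR^\theta\le I_\infty(\theta),$$

which is (4).

For (5), we may assume that its right side is finite. Then $\mathsf D(P\|M_w)-\mathsf D(P\|\pi_h)=\mathbb E_P\log R$, and (9) finishes the proof. ∎

### B.2 Robust Solutions

**Proof of Lemma 3.** For $\alpha\in(0,1)$, let $\lambda'=(1-\alpha)\lambda+\alpha e_k$. By (2), $\sum_j\lambda_j\mathsf D(P_j\|P_{\lambda'})\ge\mathsf{JS}(\lambda)$. Therefore

$$\mathsf{JS}(\lambda')\ge(1-\alpha)\mathsf{JS}(\lambda)+\alpha\,\mathsf D(P_k\|P_{\lambda'}).$$

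Maximality of $\lambda$ now gives

$$\theta\epsilon_k+\mathsf D(P_k\|P_{\lambda'})\le\theta\,\lambda\cdot\epsilon+\mathsf{JS}(\lambda)\le\theta C_\epsilon+(1-\theta)C.$$

Let $\alpha\to0$, use lower semicontinuity, and divide by $\theta$. ∎

**Proof of Theorem 4.**

*Step 1: the risk bound.* Fix $\theta$ and take $Q$ from Lemma 3. Apply (5) with $P=P_k$ and $\pi_h=\widehat\pi_k$. The gate does not depend on $k$, so

$$W^{(s)}\le C_\epsilon+\frac{(1-\theta)C+\log A_s(\theta)}\theta.$$

Taking the infimum over $\theta$ gives $W^{(s)}\le C_\epsilon+\Psi_s(C)$.

Next take the softmax weights $\sigma_k\propto e^{\epsilon_k}$ of Cortes et al. (2026). Since $M_\sigma\ge\sigma_k\widehat\pi_k$, we have $\mathsf D(P_k\|M_\sigma)\le\epsilon_k-\log\sigma_k=\mathrm{LSE}(\epsilon)$. This proves the bound on $W^{(s)}$, and (6) follows from (2).

*Step 2: a bound on $A_s$.* Write $\eta=1-\theta$ and $L=\log(s+1)$. Substituting $v=u+1/s$ and then $y=v/(1+v)$ gives

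$$I_s(\theta)\ge\int_{1/s}^\infty\frac{v^{-\theta}}{1+v}\,dv=\int_{1/(s+1)}^1y^{-\theta}(1-y)^{\theta-1}\,dy.$$

The last integrand has integral $I_\infty(\theta)$ over $(0,1)$. The factor $(1-y)^{\theta-1}$ is increasing, so the fraction of this integral lying above $1/(s+1)$ is at least the corresponding fraction for $y^{-\theta}$ alone. Hence

$$\frac1{A_s(\theta)}\ge1-e^{-\eta L}.\tag{10}$$

Thus $A_s(\theta)\to1$ as $s\to\infty$. Letting $\theta\to1$ afterwards shows that $\Psi_s(c)\to0$. Since $W^{(s)}$ is constant for $s\ge p$, it is at most $C_\epsilon$ for such $s$.

Also $1\le A_s\le A_1$, and $\log A_1(\theta)=O(\theta^2)$ as $\theta\to0$. So $\Psi_s(0)=0$.

*Step 3: proof of (7).* By (10), $A_s(\theta)\le1+1/(\eta L)$. Put $y=c+L\ge\log2$ and $\eta=1/(y+1)$. Then

$$\Psi_s(c)\le\frac cy+\Big(1+\frac1y\Big)\log\Big(1+\frac{y+1}L\Big).$$

Since $\log(1+(y+1)/L)\le\log(y/L)+(L+1)/y$, it follows that

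$$\Psi_s(c)\le\log\frac yL+1+\frac1y+\frac1y\log\Big(1+\frac{y+1}{\log2}\Big).$$

The last two terms decrease in $y$, and their sum at $y=\log2$ is below $4$. ∎

### B.3 Algorithm and Convergence

**Proof of Theorem 5.** The uniform vector has mixture at least $M_w/p$ for every $w$. The objective can therefore increase by at most $\log p$ in total, which bounds the number of moves.

Let $w$ be the final iterate, and put $R=\min\{\widehat\pi_k/M_w,\;p/\delta\}$ and $t_0=\delta/(ps)$. The stopping rule and Lemma 9 imply

$$\mathbb E_Q\log\big(1+(tR-1/s)_+\big)\le\log(1+t)+\delta t_0\,\mathbf 1[t>t_0],$$

because the left side vanishes for $t\le t_0$. Integrating with (8) gives

$$I_s(\theta)\,\mathbb E_QR^\theta\le I_\infty(\theta)+\delta t_0^{1-\theta}\le I_\infty(\theta)(1+\theta\delta),$$

where we used $I_\infty(\theta)\ge1/\theta$.

The output satisfies $M_{\bar w}\ge(1-\delta)M_w$ and $M_{\bar w}\ge\delta\widehat\pi_k/p$. Hence $\widehat\pi_k/M_{\bar w}\le R/(1-\delta)$. Now apply (9). The additional error is at most $\delta-\log(1-\delta)\le3\delta$. ∎

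## C The Price of Sparsity: Proofs

Throughout this appendix, $\eta=1-\theta$ and $L=\log(s+1)$.

### C.1 An Upper Bound That Uses the Mass Term

Theorem 4 discards the term $Z_g-1\le0$. The sharp constants for $\widetilde{\mathsf D}$ require keeping it.

**Proposition 10 (Mass-Sensitive Bound).** *For $\theta\in(0,1)$ and $\beta>0$, let*

$$\kappa=\frac1{I_\infty(\theta)}\int_0^\beta\frac{(u+1/s)^{-\theta}}{1+u}\,du\in(0,1).$$

*Then*

$$\Pi_s(c)\le\frac{\eta(c+1)+\Delta(\kappa)+\beta\kappa}{\theta}.\tag{11}$$

*Proof.* Fix an instance with $C\le c$, and take $Q$ from Lemma 3. Define the non-increasing function

$$f(y)=\Delta(\min\{y,1\})=\int_y^\infty(1/a-1)_+\,da.$$

Let $w$ minimize $\mathbb E_Qf(M_w/Q)$ over $\Delta_p$. As in Proposition 2, a minimizer exists and $M_w>0$ on $\operatorname{supp}Q$. Scale down the rows of $g_w$ to obtain $g\in\mathcal G^{(s)}$ with $\pi_g=\min\{Q,M_w\}$.

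Fix $k$. On $\operatorname{supp}Q$, put

$$z=\pi_g/Q\in(0,1],\qquad R=\widehat\pi_k/\pi_g,\qquad d_t=(tR-1/s)_+.$$

Then $Z_g=\mathbb E_Qz$ and $f(M_w/Q)=f(z)$.

The map $M\mapsto M+(t\widehat\pi_k-M/s)_+$ is non-decreasing. By Lemma 9, the vector $w'=(w+te_k)/(1+t)$ therefore satisfies $M_{w'}/Q\ge z(1+d_t)/(1+t)$. Optimality of $w$ gives

$$\mathbb E_Q\big[f(z)-f(z(1+d_t))\big]\le\mathbb E_Q\Big[f\Big(\frac{z(1+d_t)}{1+t}\Big)-f(z(1+d_t))\Big].$$

Write both differences as integrals. On the left substitute $a=z(1+u)$. On the right substitute $a=z(1+d_t)/(1+u)$, and use $d_t\ge0$ and $z\le1$. This yields

$$\mathbb E_Q\int_0^{d_t}\frac{(1-z(1+u))_+}{1+u}\,du\le\int_0^t\Big(\frac1{1+u}-\frac{Z_g}{(1+u)^2}\Big)du.$$

Apply (8) and the beta integral $\int_0^\infty u^{-\theta}(1+u)^{-2}du=\theta I_\infty(\theta)$:

$$\mathbb E_Q\Big[R^\theta\int_0^\infty(u+1/s)^{-\theta}\,\frac{(1-z(1+u))_+}{1+u}\,du\Big]\le I_\infty(\theta)\,(1-\theta Z_g).$$

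Restricting the inner integral to $u\le\beta$ shows that it is at least $\kappa I_\infty(\theta)\,(1-(1+\beta)z)$. Moreover,

$$\mathbb E_Q[R^\theta z]\le\mathbb E_Q[(Rz)^\theta]\le\big(\mathbb E_Q[\widehat\pi_k/Q]\big)^\theta\le1.$$

Hence $\kappa\,\mathbb E_QR^\theta\le1-\theta Z_g+(1+\beta)\kappa$. Using $\log y\le y-1$, we get

$$\log\mathbb E_QR^\theta+\theta(Z_g-1)\le-\log\kappa+(1+\beta)\kappa-\theta=\Delta(\kappa)+\beta\kappa+\eta.$$

Finally, $\widetilde{\mathsf D}(P_k\|\pi_g)=\epsilon_k+\mathbb E_{P_k}\log R+Z_g-1$. Inequality (9) and Lemma 3 now give (11). ∎

### C.2 Hard Gates

**Proof of Theorem 7.** Theorem 4 gives $\Pi_1^{\log}\le\Psi_1$. Steps 1–3 prove the reverse inequality.

*Step 1: a continuous model.* Let $\psi=\log A_1$, the cumulant generating function of the standard logistic law. The function $\theta\psi'(\theta)-\psi(\theta)$ is continuous on $[0,1)$, vanishes at $0$, and tends to infinity at $1$. Fix $\theta$ at which it equals $c$. Then

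$$\psi'(\theta)=\frac{c+\psi(\theta)}\theta\ge c+\Psi_1(c).\tag{12}$$

Fix $n\ge2$, and let $N$ be the law of independent standard Gumbel variables $\xi_1,\dots,\xi_n$. Sources are indexed by the finitely many pairs $(k,v)$ of the following form: $k\in\{1,\dots,n\}$, and $v$ is a probability vector on the indices $j\ne k$, proportional to a positive integer vector with sum at most $n^2+n$. Set

$$U_{k,v}=\xi_k-\max_{j\ne k}(\xi_j+\log v_j),\qquad d\bar P_{k,v}=e^{\theta U_{k,v}-\psi(\theta)}\,dN.$$

Under $N$, the maximum is a standard Gumbel variable independent of $\xi_k$. So $U_{k,v}$ is standard logistic, and $\bar P_{k,v}$ is a probability measure.

Under $\bar P_{k,v}$, the law of $(\xi_k,U_{k,v})$ does not depend on $n$, $k$ or $v$. Write $U$ for a variable with the law of its second coordinate. We have $\mathbb EU=\psi'(\theta)$ and $\mathsf D(\bar P_{k,v}\|N)=c$. Every $\xi_j$ is $\bar P_{k,v}$-integrable by Hölder's inequality, since $\theta<1$.

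*Step 2: a finite instance.* For an integer $T\ge1$, round each $\xi_j$ to the nearest point $x_j$ of $\{i/T:i\in\mathbb Z,\ |i|\le T^2\}$. Let $P_{k,v}$ and $N_T$ be the resulting laws of $x$ under $\bar P_{k,v}$ and $N$. Both have full support on the grid. Give the source $P_{k,v}$ a copy of the expert

$$\widehat\pi_k(x)=N_T(x)\,e^{x_k}/K_T,\qquad K_T=\mathbb E_{N_T}e^{x_1}.$$

By data processing, $\mathsf D(P_{k,v}\|N_T)\le c$. Hence $C\le c$.

Let $T\to\infty$ with $n$ fixed. Dominated convergence gives $\mathbb E_{\bar P_{k,v}}\max_j|x_j-\xi_j|\to0$. Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975), so $\mathsf D(P_{k,v}\|N_T)\to c$. The finitely many errors

$$\epsilon_{k,v}=\mathsf D(P_{k,v}\|N_T)-\mathbb E_{P_{k,v}}x_k+\log K_T$$

therefore differ from each other by $o(1)$. By (3), $C_\epsilon\le\min_{k,v}\epsilon_{k,v}+c+o(1)$.

*Step 3: every hard gate has a bad source.* Let $g$ be a hard gate. Let $w_j$ be the sum of its column maxima over all copies of $\widehat\pi_j$. Then $\sum_jw_j\le1$ and $\pi_g\le\max_jw_j\widehat\pi_j$.

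Choose $k$ with $w_k\le1/n$, and take $v_j\propto\lfloor n^2w_j\rfloor+1$ for $j\ne k$. Then $(k,v)$ indexes a source, and $w_j\le(1+1/n)v_j$ for $j\ne k$. Thus

$$\log\frac{\widehat\pi_k(x)}{\pi_g(x)}\ge\min\{\log n,\,U_{k,v}\}-\frac1n-2\max_j|x_j-\xi_j|.$$

Take expectations under $\bar P_{k,v}$. The error terms from Step 2 are uniform in $g$, so

$$W^{(1)}-C_\epsilon\ge\mathbb E\min\{\log n,U\}-\frac1n-c-o(1).$$

Let $T\to\infty$ and then $n\to\infty$. By (12), $\Pi_1^{\log}(c)\ge\Psi_1(c)$.

*Step 4: unnormalized relative entropy.* Put $u=\eta/\theta$ for arbitrary $\theta\in(0,1)$. Since $\sin\pi\theta\le\pi\eta$, we have $A_1(\theta)\ge\max\{1,1/u\}$. Therefore

$$\Psi_1(c)\ge\inf_{u>0}(uc-\log u)=1+\log c.$$

As $V^{(1)}\ge W^{(1)}-1$, this gives $\Pi_1(c)\ge\log c$.

For the upper bound, use (11) with $\eta=1/c$ and $\beta=\sqrt c$. Then

$$\kappa=\frac{\sin\pi\eta}\pi\cdot\frac{1-(1+\beta)^{-\theta}}\theta=\frac{1+O(c^{-1/2})}c.$$

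The right side of (11) is $\log c+O(c^{-1/2})$. ∎

### C.3 A Lower Bound for Every Sparsity Level

Substituting $q=e^{-b}$ gives $\phi(m)=\min_{b>0}[mb+\Delta(1-e^{-b})]$. The derivative in $b$ is $m-q^2/(1-q)$, which is increasing in $b$. So the unique minimizer $b^*=\log(1/q)$ is determined by

$$m=\frac{q^2}{1-q}.\tag{13}$$

It follows that $\phi'(m)=b^*>0$. Since $q\log(1/q)\le1-q$, we also have $m\phi'(m)\le1$. In addition, $1+m\le1/(1-q)$. Hence

$$\phi(m/\alpha)\ge\phi(m)-\log\alpha\quad(\alpha\ge1),\qquad \phi(m)\ge\log(1+m)-1.\tag{14}$$

**Proposition 11 (Lower Bound for Sparse Gates).** *Let $s\ge1$, $c>0$, $\delta\in(0,1/2]$ and $B=s/\delta^2$. Then*

$$\Pi_s(c)\ge\phi(c/\log B)-5\sqrt\delta.$$

*Proof.* The construction spreads each expert's mass over likelihood scales separated by the factor $B$. A sparse gate can make effective use of only one scale per expert.

*Step 1: the instance.* Fix integers $T\ge1$ and $p\ge B^T/\delta$, and numbers $a,\tau\in(0,1)$. On $\{0,\dots,T\}$, let $\nu(i)=\nu_0B^{-i}$ be a probability distribution, so that $1-1/B\le\nu_0\le1$. Let $\rho$ be any positive distribution on the same set, with mean $\bar\rho$.

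Put $\mathcal X_0=\{*\}\cup\{0,\dots,T\}^p$ and $N=\nu^{\otimes p}$. Define

$$P_k(*)=1-a,\qquad P_k(x)=a\,N(x)\frac{\rho(x_k)}{\nu(x_k)},$$

$$\widehat\pi_k(*)=1-\tau,\qquad \widehat\pi_k(x)=\tau\,N(x)\frac{B^{x_k}}{\nu_0(T+1)}.$$

By symmetry, all errors equal a common value $\epsilon$, so $C_\epsilon=\epsilon+C$. Compare the sources with the distribution that puts mass $1-a$ on $*$ and equals $aN$ elsewhere. Since $-\log\nu_0\le2\delta^2\le\sqrt\delta$,

$$C\le a\,\mathsf D(\rho\|\nu)\le a\big(\bar\rho\log B-H(\rho)+\sqrt\delta\big).\tag{15}$$

*Step 2: what a sparse gate collects.* Let $g\in\mathcal G^{(s)}$ have finite risk. Put $w_j=\max_xg(x,j)$, and choose $k$ with $w_k\le1/p$. Let $Y_j=w_jB^{x_j}$, and let $Y$ be the sum of the $s$ largest $Y_j$. For $x\ne*$,

$$\pi_g(x)/\widehat\pi_k(x)\le Y/B^{x_k}.$$

In this step, expectations are under $P_k$ conditioned on $x\ne*$. For $j\ne k$, the coordinate $x_j$ has law $\nu$, so $Y_j$ takes each value $y>0$ with probability at most $w_j/y$.

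We have $Y_k\le\delta$, and the terms of size at most $\delta/s$ contribute at most $\delta$ to $Y$. Therefore

$$Y\le2\delta+\sum_{j\ne k}Y_j\mathbf 1[\delta/s<Y_j\le1/\delta]+\sum_{j\ne k}Y_j\mathbf 1[Y_j>1/\delta].$$

The endpoints of $(\delta/s,1/\delta]$ have ratio $B$, so this interval contains at most one possible value of each $Y_j$. The first sum thus has mean at most $\sum_jw_j\le1$. For the second sum, $B\ge4$ gives

$$\mathbb E\big[\sqrt{Y_j}\,\mathbf 1[Y_j>1/\delta]\big]\le\frac{w_j\sqrt\delta}{1-B^{-1/2}}\le2w_j\sqrt\delta.$$

By subadditivity and concavity of the square root,

$$\mathbb E\sqrt Y\le\sqrt{1+2\delta}+2\sqrt\delta\le(1+\sqrt\delta)^2.$$

Hence $\mathbb E\log Y\le2\log\mathbb E\sqrt Y\le4\sqrt\delta$.

*Step 3: the risk.* Let $z=\pi_g(*)\le Z_g$. Step 2 gives

$$\widetilde{\mathsf D}(P_k\|\pi_g)-\epsilon\ge(1-a)\log\frac{1-\tau}z+z-1+a\big(\bar\rho\log B-4\sqrt\delta\big).$$

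The right side is smallest at $z=1-a$. Combining this with (15),

$$V^{(s)}-C_\epsilon\ge aH(\rho)+(1-a)\log\frac{1-\tau}{1-a}-a-5\sqrt\delta.\tag{16}$$

*Step 4: parameters.* Let $q$ solve (13) for $m=c/\log B$. Take $a=q$ and $\rho(i)\propto q^i$, so that $\bar\rho\le q/(1-q)$. If $H(\rho)\ge\sqrt\delta$, then (15) gives $C\le c$. Letting $\tau\to0$ in (16) then yields

$$\Pi_s(c)\ge qH(\rho)-(1-q)\log(1-q)-q-5\sqrt\delta.$$

If $H(\rho)<\sqrt\delta$, the right side is negative, so this inequality holds as well.

As $T\to\infty$, $qH(\rho)\to m\log(1/q)-q\log(1-q)$. The right side therefore tends to $\phi(m)-5\sqrt\delta$. ∎

**Remark (Perfect experts).** The logarithmic price persists when all errors are zero. For $c\ge L$, take $\rho$ uniform, $\tau=a$, $\delta=1/2$ and $T=\lfloor c/L\rfloor$. Then $\widehat\pi_k=P_k$ and

$$C\le\mathsf D(\rho\|\nu)\le\tfrac T2\log(4s)\le c.$$

For $a$ close to $1$, (16) gives $V^{(s)}\ge C+\log(c/L)-5$. Dense gates attain exactly $C$ on this instance.

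### C.4 Matching the Bounds

**Proof of Theorem 8.**

*(a)* The upper bound is (7). For the lower bound, apply Proposition 11 with $\delta=1/2$. Then $\log B=\log(4s)\le2L$, and (14) gives

$$\Pi_s(c)\ge\log(1+c/L)-1-\log2-5/\sqrt2\ge\log(1+c/L)-6.$$

*(b)* Let $m=c/L$, with $L$ large. All implied constants below are absolute.

For the lower bound, take $\delta=L^{-2}$, so that $\log B\le L+4\log L$. Proposition 11 and (14) give

$$\Pi_s(c)\ge\phi(m)-\frac{4\log L+5}L.$$

For the upper bound, apply Proposition 10 with

$$b=\min\{b^*,\log L\},\qquad \eta=b/L,\qquad \beta=1/L.$$

We have $\theta\ge1/2$ and $1/I_\infty(\theta)\le\eta$. Also

$$\int_\beta^\infty\frac{u^{-\theta}}{1+u}\,du\le\int_\beta^1\frac{du}u+\int_1^\infty u^{-1-\theta}\,du\le\log L+2.$$

Together with (10) and the inequality $b\le(1+b)(1-e^{-b})$, these give

$$\kappa\ge1-e^{-b}-\eta(\log L+2)\ge(1-e^{-b})(1-\zeta),\qquad \zeta=\frac{(1+\log L)(2+\log L)}L.$$

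Since $\Delta$ decreases on $(0,1]$, it follows that $\Delta(\kappa)\le\Delta(1-e^{-b})-\log(1-\zeta)$. Moreover,

$$mb+\Delta(1-e^{-b})\le\phi(m)+\Delta(1-1/L).$$

This is immediate if $b=b^*$. Otherwise $b=\log L$, and it follows from $mb\le mb^*\le\phi(m)$.

As $\eta c=mb$, the numerator in (11) is at most $\phi(m)+O(\zeta)$. Using $1/\theta\le1+2\eta$,

$$\Pi_s(c)\le\phi(m)+\frac{2b^*\phi(m)}L+O(\zeta).$$

Finally, by (13),

$$b^*\phi(m)=\frac{(b^*)^2e^{-2b^*}}{1-e^{-b^*}}+b^*\Delta(1-e^{-b^*}).$$

This is a continuous function of $b^*\in(0,\infty)$ that tends to $0$ at both ends, so it is bounded. Hence $\Pi_s(c)\le\phi(c/L)+O((\log L)^2/L)$, uniformly in $c$. ∎

## D Limitations

- **Non-parametric gates.** As in (1), gates are arbitrary functions of the whole input. The gate $g_w$ is defined through all $p$ likelihoods, so sparsity saves expert evaluations only once its routing decisions are stored or learned. We do not analyze learned routers or causal distillation.
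- **Fixed intermediate sparsity.** For a fixed $s\ge2$, Theorem 8 determines the price only up to an additive constant.
- **Worst-case sharpness.** The lower bounds are worst cases at a given capacity and use many experts. On a particular instance, bounds that exploit the overlap of the experts can be smaller than (6).
- **Computation.** Theorem 5 counts moves and assumes exact expectations under $Q$. We give no finite-sample analysis or experiments.
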